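# Global Dynamics of Truncated Heavy-Tailed SGDs: A Short Proof via Noise Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Rhee proved that clipped stochastic gradient descent (SGD) with regularly varying noise converges, after a change of time scale, to a Markov chain on the widest minima of the loss. Their proof rests on uniform sample-path large deviations and on a first exit theorem derived from them. We give a short proof of the full theorem that uses neither. The large values of the noise are grouped into independent and identically distributed clusters. These clusters drive a finite Markov chain whose transition probabilities come from an explicit product formula, and uniform continuity on a compact space shows that SGD follows this chain. Only textbook facts about weak convergence and regular variation are used without proof.

## 1 Introduction

Flat minima of the training loss are often associated with good generalization in deep learning [7], and heavy-tailed gradient noise has been proposed as a reason why SGD finds them [9]. Wang and Rhee [13] established a strong form of this preference for the clipped recursion

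$$
X_0=x_0,\qquad X_n=X_{n-1}+\varphi_b\big(-\eta\nabla f(X_{n-1})+\eta\,\sigma(X_{n-1})Z_n\big),\quad n\ge1. \tag{1.1}
$$

Here $\eta>0$ is the step size, the $Z_n$ are iid copies of a heavy-tailed vector $Z\in\mathbb R^d$, and $\varphi_b(w)=bw/(b\vee\|w\|)$ limits each step to length $b\in(0,\infty)$. Leaving the attraction field of a minimum $m_i$ requires a certain number $J_i$ of clipped jumps. The main theorem of [13] says that, on the appropriate time scale, (1.1) converges to a continuous-time Markov chain on the minima with the largest $J_i$.

We reprove that theorem with the same assumptions, the same limit, and both modes of convergence. The simplification has two sources.

- **Regeneration of the Noise.** We cut time at points determined by the noise alone, so the resulting clusters are exactly iid. We do not need to analyze exit times, return times, or approximate regeneration of the iterates.
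- **Compactness of the Jump Patterns.** We allow infinite jumps and infinite waiting times. The jump patterns then form a compact space on which the endpoint of the perturbed flow is continuous. This yields the finiteness of the transition rates, their convergence, and the uniform error bounds.

### 1.1 Overview of the Paper

Call a time $n$ *big* if $\eta\|Z_n\|>\delta$. Put consecutive big times in the same *cluster* if they are at most $L$ steps apart. We let $\delta\to0$ and $\eta L\to\infty$ as small powers of $\eta$.

Since $\delta\to0$, SGD follows the gradient flow between big times. Since $\eta L\to\infty$, it relaxes to a minimum between clusters, which erases the errors made so far. The next minimum is therefore determined by the current minimum and the next cluster. This rule defines a Markov chain $(S_k)$ on a finite set.

In state $i$, a cluster with fewer than $J_i$ jumps has no effect. A cluster with more than $J_i$ jumps is unlikely to occur before the state changes. The law of a cluster with exactly $J_i$ jumps is a product measure, and its limit gives the transition rates. The theorem then reduces to the convergence of geometric holding times.

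### 1.2 Comparison to Related Works

The theorem is due to Wang and Rhee [13], following a univariate version by Wang, Oh and Rhee [11]. These authors identified the widths and the limiting rates, and showed that an exit consists of $J_i$ large jumps in quick succession.

The proof in [13] has two layers. It imports a first exit theorem from [12], which is obtained through uniform $\mathbb M$-convergence, sample-path large deviations, and a theory of asymptotic atoms. It then converts exits from truncated attraction fields into transitions between minima, and bounds the time spent away from the minima. Our argument replaces both layers. We keep the last step of [13], in which SGD is compared with a finite-valued process whose states and holding times converge. We do not recover the large deviations results of [12]. The later paper [14] extends the first exit theorem to state-dependent noise laws, again through large deviations and asymptotic atoms. That model is outside our scope.

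The closest precedent for our method is the work of Imkeller and Pavlyukevich [6] on unclipped Lévy-driven diffusions; see also [5]. From it we take the splitting of the noise at a threshold that is a power of the small parameter. In that setting one jump causes a transition, and [11] points out that cutting the path at individual large jumps is insufficient under clipping. We show that cutting at clusters is sufficient.

The other ingredients are also classical. The grouping rule is the runs method of extreme value statistics [10], and compactification is customary in regular variation [8]. Lemma A.3 is an instance of the ODE method [1], with counterparts in [6, 12]. Lemma B.1 belongs to a known family of criteria for convergence in $L_p$ [3, 4]. We prove both lemmas.

Section 2 gives the setting, and Section 3 states the theorem. The complete proof is in the Appendix.

## 2 Notations and Problem Settings

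We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The closure and interior of a set $E$ are $E^-$ and $E^\circ$. Limits are taken as $\eta\downarrow0$ unless stated otherwise. For $p\in[1,\infty)$, the space $\mathbb D[0,\infty)$ of $\mathbb R^d$-valued càdlàg paths carries the metric

$$
d_{L_p}(\xi,\zeta)=\sum_{k\ge1}2^{-k}\Big(1\wedge\|\xi-\zeta\|_{L_p[0,k]}\Big).
$$

Convergence in finite-dimensional distributions (f.d.d.) refers to strictly positive times.

Let $y_s(x)$ be the gradient flow: $y_0(x)=x$ and $\frac{d}{ds}y_s(x)=-\nabla f(y_s(x))$. The assumptions below are those of [13].

**Assumption 1 (Landscape).** The function $f$ is $C^1$. There are $K\ge2$ disjoint open sets $I_1,\dots,I_K$ whose closures cover $\mathbb R^d$, and points $m_i\in I_i$, such that:

(i) $\nabla f(m_i)=0$, and for $x\in I_i$ the path $y_s(x)$ stays in $I_i$ and tends to $m_i$;

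(ii) $\nabla f(x)^\top(x-m_i)>0$ for all $x\ne m_i$ near $m_i$;

(iii) $\inf_{\|x\|\ge M}\nabla f(x)^\top x>0$ for large $M$.

**Assumption 2 (Regularly Varying Noise).** We have $\mathbf EZ=0$, and $H(x)=\mathbf P(\|Z\|>x)$ is regularly varying with index $-\alpha$, where $\alpha>1$. Moreover, $\mathbf P(\eta Z\in\cdot)/H(1/\eta)$ converges vaguely on $\mathbb R^d\setminus\{0\}$ to the measure $\nu$ with polar form $\alpha r^{-\alpha-1}dr\,\mathbf S(du)$. Here $\mathbf S$ is a probability measure on the unit sphere with a density bounded away from zero.

**Assumption 3 (Lipschitz Continuity).** Both $\nabla f$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are $D$-Lipschitz.

**Assumption 4 (Nondegeneracy).** Every matrix $\sigma(x)$ is invertible.

Put $I=\bigcup_iI_i$. Since the closures cover $\mathbb R^d$, we have $I^c\subseteq\bigcup_i\partial I_i$.

## 3 Main Result

Following the flow for time $s$ and then making a clipped jump takes $x$ to

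$$
F(x,s,w)=y_s(x)+\varphi_b\big(\sigma(y_s(x))w\big).
$$

A *word* of length $|c|=k\ge1$ is a list $c=(w_1,s_2,w_2,\dots,s_k,w_k)$ of jumps $w_l\in\mathbb R^d$ and gaps $s_l\in(0,\infty)$. Started from $m_i$, it produces the positions

$$
z_1=F(m_i,0,w_1),\qquad z_l=F(z_{l-1},s_l,w_l),\quad 2\le l\le k, \tag{3.1}
$$

and the endpoint $g_i(c)=z_k$. Let $\mathcal G_i^{(k)}=\{g_i(c):|c|=k\}$ and $\mathcal G^{(0)}_i=\{m_i\}$. The widths and the set of widest minima are

$$
J_i=\min\{k:\mathcal G_i^{(k)}\not\subseteq I_i\},\qquad J^*=\max_iJ_i,\qquad V^*=\{m_i:J_i=J^*\}.
$$

Clearly $J_i\ge1$. Also $J_i<\infty$, since finitely many jumps with very short gaps lead close to another minimum. Define

$$
\Lambda_k=\nu\otimes(\mathrm{Leb}\otimes\nu)^{\otimes(k-1)},\qquad \mu_i(B)=\Lambda_{J_i}\{c:g_i(c)\in B\}.
$$

**Remark 1.** In [13], the objects $\mathcal G_i^{(k)}$, $J_i$ and $\mu_i$ are written $\mathcal G^{(k)|b}(m_i)$, $\mathcal J_b(i)$ and $\check{\mathbf C}^{(\mathcal J_b(i))|b}(\,\cdot\,;m_i)$. We use gaps in place of ordered jump times, a change of variables with Jacobian one. Some displays in [13] omit the base point $m_i$ from $z_1$. We include it, in agreement with the recursive definition of $\mathcal G^{(k)|b}$ there.

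**Assumption 5 (Irreducibility).** The directed graph on $[K]$ with an edge $i\to j$ whenever $\mathcal G_i^{(J_i)}\cap I_j\ne\emptyset$ is strongly connected.

**Assumption 6 (Regularity of the Threshold).** For every $i$:

(i) $\mu_i\big(\bigcup_j\partial I_j\big)=0$ and $\mu_i(I_i^c)>0$;

(ii) $\mathcal G_i^{(J_i-1)}$ is at positive distance from $I_i^c$.

For $j\ne i$, let $q(i,j)=\mu_i(I_j)$, and let $q(i)=\sum_{j\ne i}q(i,j)=\mu_i(I_i^c)>0$. Lemma A.2 shows that these numbers are finite and that the kernel $q(i,j)/q(i)$ is irreducible. For the discrete chain with this kernel started at $l$, let $\theta(j\mid l)$ be the probability that $j$ is the first index of width $J^*$ it visits, counting time $0$. Finally, set

$$
\lambda=\eta^{-1}H(\eta^{-1}),\qquad \lambda^*=\eta\lambda^{J^*}.
$$

**Theorem 3.1 (Wang and Rhee [13]).** *Suppose Assumptions 1–6 hold, $x_0\in I_{i_0}$, and $p\in[1,\infty)$. Let $Y$ be the continuous-time Markov chain on $V^*$ with initial law and jump rates*

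$$
\mathbf P(Y_0=m_j)=\theta(j\mid i_0),\qquad Q(i,j)=\sum_{l\ne i}q(i,l)\,\theta(j\mid l)\quad(j\ne i). \tag{3.2}
$$

*As $\eta\downarrow0$, the process $t\mapsto X_{\lfloor t/\lambda^*\rfloor}$ converges to $Y$ in f.d.d., and also in distribution in $(\mathbb D[0,\infty),d_{L_p})$.*

**Remark 2.** The proof does not use Assumption 1(iii), or the fact that the drift is a gradient. The density of $\mathbf S$ is used only to ensure that $\mathbf S$ has full support.

# Appendix

Section A proves three lemmas, on words, clusters and small noise. Section B passes from f.d.d. convergence to $L_p$ convergence. Section C deduces Theorem 3.1 from two propositions, which are proved in Section D. Assumptions 1–6 are in force throughout.

Besides Slutsky's lemma and the continuous mapping theorem, we use the following standard facts [2, 8].

- If Radon measures converge vaguely, $\rho_\eta\to\rho$, then $\limsup\rho_\eta(A)\le\rho(A)$ for compact $A$ and $\liminf\rho_\eta(A)\ge\rho(A)$ for open $A$. Finite products preserve vague convergence.
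- A function that is regularly varying with index $\beta$ as $\eta\downarrow0$ equals $\eta^{\beta+o(1)}$.

## A Cluster Analyses and Related Lemmas

### A.1 Compactifying the Words

Let $\overline{\mathbb R}{}^d$ be the compactification of $\mathbb R^d$ with one point $\infty u$ for each unit vector $u$. The words of length $k$ are dense in the compact metrizable space

$$
\Omega_k=\overline{\mathbb R}{}^d\times\big([0,\infty]\times\overline{\mathbb R}{}^d\big)^{k-1}.
$$

Call $c\in\Omega_k$ *degenerate* if some $w_l=0$ or some $s_l=\infty$. For $x\in I_j$, set $y_\infty(x)=m_j$.

**Lemma A.1.**

*(a) The map $(s,x)\mapsto y_s(x)$ is continuous on $[0,\infty]\times I$.*

*(b) The map $\psi(x,v,w)=x+\varphi_b(v+\sigma(x)w)$ extends continuously to $\mathbb R^d\times\mathbb R^d\times\overline{\mathbb R}{}^d$. Hence $F$ extends continuously to $I\times[0,\infty]\times\overline{\mathbb R}{}^d$.*

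*(c) For $k\le J_i$, the map $g_i$ extends continuously to $\Omega_k$. There is a compact set $G_i\subset I_i$ that contains $g_i(c)$ whenever $|c|<J_i$, and whenever $|c|=J_i$ and $c$ is degenerate.*

*Proof.* (a) Only continuity at $s=\infty$ needs proof. By Assumption 1(ii), small open balls around $m_j$ are forward invariant. The path from $x\in I_j$ lies in any such ball at some finite time. Paths from nearby points lie in it at the same time, and remain there.

(b) Suppose $(x,v,w)\to(x',v',\infty u)$ with $w$ finite. Then $(v+\sigma(x)w)/\|w\|\to\sigma(x')u\ne0$. So $\psi(x,v,w)$ tends to $x'+b\,\sigma(x')u/\|\sigma(x')u\|$, which is continuous in $(x',u)$. The claim for $F(x,s,w)=\psi(y_s(x),0,w)$ follows from (a).

(c) Prefixing a zero jump to a word shows that $\mathcal G_i^{(k)}$ increases with $k$. By Assumption 6(ii), its closure lies in $I_i$ for $k<J_i$.

By (b), $g_i$ is continuous on $\Omega_1$. Suppose it is continuous on $\Omega_k$, where $k<J_i$. By density and compactness, $g_i(\Omega_k)=(\mathcal G_i^{(k)})^-$, and this is a compact subset of $I_i$. Then (b) and (3.1) give continuity on $\Omega_{k+1}$. By (a), the set

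$$
G_i=\big\{y_s(z):s\in[0,\infty],\ z\in(\mathcal G_i^{(J_i-1)})^-\big\}
$$

is a compact subset of $I_i$. It contains $m_i$ and the endpoints of all words shorter than $J_i$.

Now let $c$ be degenerate of length $J_i$. If its last jump is zero, then $g_i(c)\in G_i$ by definition. If an earlier jump is zero, delete it and merge the adjacent gaps (for $w_1$, drop $s_2$). If $s_l=\infty$, delete everything before $w_l$. Each deletion gives a shorter word with the same endpoint. ∎

### A.2 The Law of a Cluster

For $a\in(1,\alpha\wedge2)$, put

$$
\delta=\eta^{1-1/a},\qquad L=\lceil\eta^{-a}\rceil,\qquad \pi=\mathbf P(\eta\|Z\|>\delta),\qquad \varepsilon_i=\frac{\eta\lambda^{J_i}}{\pi},\qquad \varepsilon_*=\frac{\lambda^*}{\pi}.
$$

As a function of $\eta$, the probability $\pi=H(\eta^{-1/a})$ is regularly varying with index $\alpha/a$. So $L\pi$ has index $\alpha/a-a$, and $\varepsilon_i$ has index $1+J_i(\alpha-1)-\alpha/a>0$. As $a\downarrow1$, the index of $(L\pi)^{J_i}/\varepsilon_i$ tends to $\alpha-1>0$. We can therefore fix $a$ so close to $1$ that, for every $i$,

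$$
\delta\to0,\qquad \eta L\to\infty,\qquad L\pi\to0,\qquad \varepsilon_i\to0,\qquad (L\pi)^{J_i}=o(\varepsilon_i). \tag{A.1}
$$

A time $n\ge1$ is *big* if $\eta\|Z_n\|>\delta$. An interval containing no big time is *quiet*. Cut the sequence of big times wherever two consecutive ones differ by more than $L$, and call the pieces *clusters*. A cluster $n_1<\dots<n_k$ has the word

$$
\big(\eta Z_{n_1},\ \eta(n_2-n_1),\ \eta Z_{n_2},\ \dots,\ \eta(n_k-n_{k-1}),\ \eta Z_{n_k}\big).
$$

The differences between consecutive big times are iid geometric with parameter $\pi$. The noise values at big times are iid and independent of those times. Hence the words $c_1,c_2,\dots$ of the successive clusters are iid.

Given a compact set $C\subset I$, call a word $c$ *$(i,C)$-regular* if $|c|\le J_i$ and $g_i(c)\in C$.

**Lemma A.2.**

*(a) For $j\ne i$, the number $q(i,j)$ is finite, and it is positive if $i\to j$ is an edge. Moreover,*

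$$
\mathbf P\big(|c_1|=J_i,\ g_i(c_1)\in I_j\big)=\varepsilon_i\big(q(i,j)+o(1)\big).
$$

*(b) For every $\Delta>0$, there is a compact set $C\subset I$ containing $x_0$ and $G_1,\dots,G_K$ such that, for every $i$,*

$$
\limsup\ \varepsilon_i^{-1}\,\mathbf P\big(c_1\text{ is not }(i,C)\text{-regular}\big)\le\Delta.
$$

*Proof.* Write $J=J_i$, and define

$$
\nu_\eta(A)=\frac{\mathbf P(\eta Z\in A,\ \eta\|Z\|>\delta)}{\eta\lambda},\qquad
\ell_\eta(A)=\eta\sum_{n=1}^L(1-\pi)^{n-1}\mathbf 1\{\eta n\in A\}.
$$

Since $\eta\lambda=H(1/\eta)$ and $\delta\to0$, Assumption 2 gives $\nu_\eta\to\nu$ vaguely. This also holds on $\overline{\mathbb R}{}^d\setminus\{0\}$, because $\nu_\eta(\|w\|>R)\to R^{-\alpha}$ for each $R>0$, so no mass escapes to infinity. Since $\eta L\to\infty$ and $(1-\pi)^L\to1$, Riemann sums give $\ell_\eta\to\mathrm{Leb}$ vaguely on $[0,\infty)$.

A cluster of length $J$ consists of $J$ jumps and $J-1$ short gaps, followed by a long gap. Each jump has law $(\eta\lambda/\pi)\nu_\eta$. Each short gap contributes the measure $(\pi/\eta)\ell_\eta$, and the long gap has probability $(1-\pi)^L$. Multiplying, we get

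$$
\varepsilon_i^{-1}\,\mathbf P(|c_1|=J,\ c_1\in\cdot\,)=(1-\pi)^L\,\nu_\eta\otimes(\ell_\eta\otimes\nu_\eta)^{\otimes(J-1)}\ \longrightarrow\ \Lambda_J \tag{A.2}
$$

vaguely on the nondegenerate part of $\Omega_J$.

Let $B\subset\mathbb R^d$ be closed and disjoint from $G_i$. By Lemma A.1(c), the set $g_i^{-1}(B)\subset\Omega_J$ is compact and contains no degenerate word. Therefore

$$
\limsup\ \varepsilon_i^{-1}\,\mathbf P\big(|c_1|=J,\ g_i(c_1)\in B\big)\le\mu_i(B)<\infty. \tag{A.3}
$$

(a) Apply (A.3) to $B=I_j^-$, which is disjoint from $I_i$ and has mass $q(i,j)$ by Assumption 6(i). The matching lower bound follows from (A.2), because $g_i^{-1}(I_j)$ is open. If $i\to j$ is an edge, this open set is nonempty. Then $q(i,j)>0$, since $\Lambda_J$ has full support.

(b) Take compact sets $C_r\subset I$ whose interiors increase to $I$. For large $r$, the interior $C_r^\circ$ contains $x_0$ and $G_1,\dots,G_K$. Then (A.3) applies to $B=(C_r^\circ)^c$, and these finite masses $\mu_i(B)$ decrease to $\mu_i(I^c)=0$. Choose $C=C_r$ so that the mass is at most $\Delta$ for every $i$. This handles words of length $J$. Shorter words are regular by Lemma A.1(c). Longer words have probability at most $(L\pi)^J=o(\varepsilon_i)$. ∎

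### A.3 Quiet Intervals

Write $N_t=\lfloor t/\lambda^*\rfloor$.

**Lemma A.3.** *Fix $t>0$ and a compact set $C\subset I$. Then*

$$
\max\big\|X_{n'}-y_{\eta(n'-n)}(X_n)\big\|\to0\quad\text{in probability},
$$

*where the maximum is over all $0\le n\le n'\le N_t$ such that $X_n\in C$ and $(n,n']$ is quiet. An empty maximum is zero.*

*Proof.* **Intervals with $\eta(n'-n)\le T$, for fixed $T$.** By Lemma A.1(a), we can choose $M$ such that $\|y_s(x)\|\le M-1$ for all $s\ge 0$ and $x\in C$. Let $R$ bound $\|\nabla f\|$ and $\|\sigma\|$ on $\{\|x\|\le M\}$. Put

$$
\xi_k=\eta\,\sigma(X_{k-1})Z_k\,\mathbf 1\{\|X_{k-1}\|\le M,\ \eta\|Z_k\|\le\delta\}.
$$

The vector $U=\eta Z/\delta=\eta^{1/a}Z$ is centered, and $1<a<2$. Hence

$$
\big\|\mathbf E[U;\|U\|\le1]\big\|=\big\|\mathbf E[U;\|U\|>1]\big\|\qquad\text{and}\qquad \mathbf E\big[\|U\|^2;\|U\|\le1\big]
$$

are both at most $\mathbf E\|U\|^a=\eta\,\mathbf E\|Z\|^a$, which is finite since $a<\alpha$. Now use $e^u\le1+u+e^Ru^2$ for $|u|\le R$. For every unit vector $v$, this gives

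$$
\mathbf E\big[\exp(v^\top\xi_k/\delta)\,\big|\,Z_1,\dots,Z_{k-1}\big]\le1+\beta\eta,\qquad \beta=(R+R^2e^R)\,\mathbf E\|Z\|^a.
$$

Iterating and applying Markov's inequality, we obtain for deterministic $n\le n'\le n+T/\eta$ that

$$
\mathbf P\Big(v^\top\sum_{n<k\le n'}\xi_k>\sqrt\delta\Big)\le\exp\big(\beta T-\delta^{-1/2}\big).
$$

This is smaller than every power of $\eta$, while $N_t$ grows polynomially in $1/\eta$. Take a union bound over $n,n'\le N_t$ and the $2d$ signed coordinate vectors. With probability tending to one, all these sums have norm at most $\sqrt{d\delta}$.

On this event, consider a quiet interval $(n,n']$ as above with $X_n\in C$. For $k\le n'-n$, let $e_k=\|X_{n+k}-y_{\eta k}(X_n)\|$. Suppose $e_0,\dots,e_{k-1}\le1$. Then $X_n,\dots,X_{n+k-1}$ have norm at most $M$. The corresponding steps are not clipped once $R(\eta+\delta)\le b$, so

$$
X_{n+k}=X_n-\eta\sum_{l=0}^{k-1}\nabla f(X_{n+l})+\sum_{l=1}^k\xi_{n+l}.
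$$

Subtracting the integral equation of the flow, whose speed is at most $R$, gives

$$
e_k\le\sqrt{d\delta}+DRT\eta+D\eta\sum_{l<k}e_l.
$$

By induction, $e_k\le(\sqrt{d\delta}+DRT\eta)(1+D\eta)^k\le(\sqrt{d\delta}+DRT\eta)e^{DT}$. This bound tends to zero, so for small $\eta$ the condition $e_k\le1$ persists throughout the interval.

**Intervals of any length.** Let $r>0$ be small. Enlarge $C$ to contain the closed ball of radius $r$ around each $m_j$, a subset of $I_j$. By Lemma A.1(a), choose $T>0$ such that $\|y_s(x)-y_\infty(x)\|\le r/2$ for $s\ge T$ and $x\in C$. Let $h=\lceil T/\eta\rceil$. By the first part, with probability tending to one, the error is at most $r/2$ on all admissible intervals of length at most $2h$.

Split a longer interval into pieces with lengths in $[h,2h]$. A piece that starts in $C\cap I_j$ ends within $r$ of $m_j$, hence again in $C\cap I_j$. So the last piece ends within $r$ of $m_j$, and the error over the whole interval is at most $3r/2$. ∎

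## B Sample Path Convergence in $L_p$

**Lemma B.1.** *Let $Y^\eta$ and $Y$ be càdlàg processes with $Y^\eta\to Y$ in f.d.d. Suppose that for every $T>0$,*

$$
\lim_{M\to\infty}\limsup_{\eta\downarrow0}\mathbf P\Big(\sup_{t\le T}\|Y^\eta_t\|>M\Big)=0. \tag{B.1}
$$

*Then $Y^\eta\Rightarrow Y$ in $(\mathbb D[0,\infty),d_{L_p})$.*

*Proof.* For a positive integer $r$, let $(\Pi_r\xi)_t=\xi_{(\lfloor rt\rfloor+1)/r}\mathbf 1\{t<r\}$. This path depends continuously on the values of $\xi$ at finitely many positive times, so $\Pi_rY^\eta\Rightarrow\Pi_rY$. By right continuity and local boundedness, $d_{L_p}(\Pi_rY,Y)\to0$ almost surely as $r\to\infty$.

Fix $M$ and a positive integer $T$. By convergence of the two-dimensional distributions and bounded convergence,

$$
\mathbf E\int_0^T\big(\|(\Pi_rY^\eta)_t-Y^\eta_t\|\wedge2M\big)^p\,dt\ \longrightarrow\ \mathbf E\int_0^T\big(\|(\Pi_rY)_t-Y_t\|\wedge2M\big)^p\,dt.
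$$

The right side tends to zero as $r\to\infty$. On the left, truncation at $2M$ has no effect when $\sup_{t\le T}\|Y^\eta_t\|\le M$. Also, $d_{L_p}(\xi,\zeta)\le2^{-T}+\|\xi-\zeta\|_{L_p[0,T]}$. Markov's inequality and (B.1) therefore give

$$
\lim_{r\to\infty}\limsup_{\eta\downarrow0}\mathbf P\big(d_{L_p}(\Pi_rY^\eta,Y^\eta)>\Delta\big)=0\qquad\text{for all }\Delta>0.
$$

For a bounded Lipschitz function $\Phi$, compare $\mathbf E\Phi(Y^\eta)$ with $\mathbf E\Phi(Y)$ through $\mathbf E\Phi(\Pi_rY^\eta)$ and $\mathbf E\Phi(\Pi_rY)$. Letting $\eta\downarrow0$ and then $r\to\infty$ proves the claim. ∎

## C Proof of Theorem 3.1

Define a sequence in $[K]$ by $S_0=i_0$ and, when $S_{k-1}=i$,

$$
S_k=\begin{cases}j&\text{if }|c_k|=J_i\text{ and }g_i(c_k)\in I_j\text{ for some }j,\\ i&\text{otherwise.}\end{cases} \tag{C.1}
$$

Since the words are iid, $(S_k)$ is a Markov chain for each $\eta$. Let $\kappa(t)$ be the number of clusters that begin at or before time $N_t$, and put $\hat X_t=m_{S_{\kappa(t)}}$.

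The first proposition concerns only the noise.

**Proposition C.1.**

*(a) $\hat X\to Y$ in f.d.d.*

*(b) Given $t,\Delta>0$, there is a compact set $C\subset I$ containing $x_0$ and $G_1,\dots,G_K$ such that*

$$
\liminf\ \mathbf P\big(c_k\text{ is }(S_{k-1},C)\text{-regular for all }1\le k\le\kappa(t)\big)\ge1-\Delta.
$$

The second says that SGD follows this chain.

**Proposition C.2.** *For every $t>0$, we have $X_{N_t}-\hat X_t\to0$ in probability, and*

$$
\lim_{M\to\infty}\limsup_{\eta\downarrow0}\mathbf P\Big(\max_{n\le N_t}\|X_n\|>M\Big)=0.
$$

*Proof of Theorem 3.1.* Proposition C.1(a) and the first claim of Proposition C.2 give convergence in f.d.d., by Slutsky's lemma. The second claim of Proposition C.2 is (B.1) for $Y^\eta_t=X_{N_t}$. Lemma B.1 then gives convergence in $(\mathbb D[0,\infty),d_{L_p})$. ∎

## D Proof of Propositions C.1 and C.2

### D.1 Proof of Proposition C.1

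**States and holding times.** By Lemma A.2(a), the chain $(S_k)$ leaves $i$ in one step with probability $P_\eta(i)\sim\varepsilon_iq(i)$. When it leaves, it enters $j$ with probability tending to $q(i,j)/q(i)$.

Let $0=\zeta_0<\zeta_1<\cdots$, where $\zeta_n$ is the index of the $n$-th change of state. Put $V_n^\eta=S_{\zeta_n}$ and $T_n^\eta=\varepsilon_*\zeta_n$. Given the states $(V^\eta_n)$, the differences $\zeta_{n+1}-\zeta_n$ are independent and geometric with parameters $P_\eta(V_n^\eta)$. There are two cases for the scaled holding time at $i$.

- If $J_i=J^*$, then $\varepsilon_i=\varepsilon_*\to0$, so it converges to an exponential variable with rate $q(i)$.
- If $J_i<J^*$, its mean is $O(\lambda^{J^*-J_i})$, so it converges to zero.

Thus $(V_n^\eta,T_n^\eta)_{n\ge0}\Rightarrow(V_n,T_n)_{n\ge0}$ in the product topology. Here $(V_n)$ has kernel $q(i,j)/q(i)$, and the increments of $(T_n)$ are conditionally independent with the limiting laws just described.

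By Assumption 5 and Lemma A.2(a), $(V_n)$ is irreducible. It therefore visits indices of width $J^*$ infinitely often, and $T_n\to\infty$ almost surely. Given the states, each $T_n$ is zero or has a density. So $\mathbf P(T_n=t)=0$ for every $t>0$.

Consider the process equal to $m_{V_n}$ on $[T_n,T_{n+1})$. This interval is empty when $m_{V_n}\notin V^*$, so the process lives on $V^*$ and has initial law $\theta(\cdot\mid i_0)$. At $m_i$, it waits an exponential time with rate $q(i)$. It then moves to $m_j$, possibly with $j=i$, with probability $\sum_{l\ne i}q(i,l)\theta(j\mid l)/q(i)$. This process is the chain $Y$ of (3.2).

**The number of clusters.** The number of big times up to $N_t$ is binomial with mean $N_t\pi\sim t/\varepsilon_*\to\infty$. A big time fails to begin a cluster only if one of the previous $L$ times is also big. The expected number of such times is at most $N_t\pi\cdot L\pi=o(1/\varepsilon_*)$. Hence

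$$
\varepsilon_*\kappa(t)\to t\quad\text{in probability}. \tag{D.1}
$$

**Proof of (a).** We have $\hat X_t=m_{V_n^\eta}$ for the index $n$ with $T_n^\eta\le\varepsilon_*\kappa(t)<T_{n+1}^\eta$. Fix finitely many times $t>0$. By Slutsky's lemma, the limits (D.1) hold jointly with the convergence of $(V^\eta_n,T^\eta_n)_{n\ge0}$. Almost surely, each of these times lies strictly inside some interval $(T_n,T_{n+1})$. The selected state is locally constant at such a limit point, so the continuous mapping theorem gives (a).

**Proof of (b).** Choose $n\ge1$ with $\mathbf P(T_n\le t)<\Delta/2$. By (D.1), $\limsup\mathbf P(\zeta_n\le\kappa(t))\le\Delta/2$. By Lemma A.2(b), choose $C$ such that, for every $i$ and all small $\eta$,

$$
\mathbf P\big(c_1\text{ is not }(i,C)\text{-regular}\big)\le\frac{\Delta}{2n}P_\eta(i).
$$

Both $S_{k-1}$ and the event $\{k\le\zeta_n\}$ are determined by $c_1,\dots,c_{k-1}$. Conditioning each term on these words gives

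$$
\mathbf E\sum_{k=1}^{\zeta_n}\mathbf 1\{c_k\text{ is not }(S_{k-1},C)\text{-regular}\}\le\frac{\Delta}{2n}\,\mathbf E\sum_{k=1}^{\zeta_n}\mathbf 1\{S_k\ne S_{k-1}\}=\frac\Delta2.
$$

Adding the two bounds proves (b). ∎

### D.2 Proof of Proposition C.2

Fix $t,\Delta>0$, write $N=N_t$, and take $C$ from Proposition C.1(b). Let $C'$ be the closed $\rho$-neighborhood of $C$, with $\rho>0$ so small that $C'\subset I$. Balls are connected, so every point within $\rho$ of $C\cap I_j$ belongs to $C'\cap I_j$. Note that $N>L$ for small $\eta$, because $L\lambda^*=L\pi\varepsilon_*\to0$.

Let $E_\eta$ be the event on which:

1. $c_k$ is $(S_{k-1},C)$-regular for all $1\le k\le\kappa(t)$;
2. the intervals $(0,L]$ and $(N-L,N]$ are quiet;
3. the maximum in Lemma A.3, for the set $C'$, is at most $r_\eta$.

Here $r_\eta\to0$ is deterministic and decreases slowly enough that condition 3 has probability tending to one. Condition 2 fails with probability at most $2L\pi\to0$. Hence $\liminf\mathbf P(E_\eta)\ge1-\Delta$.

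The rest of the argument is pathwise on $E_\eta$. Each $o(1)$ is bounded in norm by a deterministic quantity that tends to zero and does not depend on the times or the cluster considered.

**One jump.** Suppose $X_n\in C'$, and let $n'\le N$ be the first big time after $n$. Put $s=\eta(n'-n)$. The flow from $C'$ stays in a compact set and has bounded speed, so condition 3 gives $X_{n'-1}=y_s(X_n)+o(1)$. By (1.1),

$$
X_{n'}=\psi\big(X_{n'-1},\,-\eta\nabla f(X_{n'-1}),\,\eta Z_{n'}\big).
$$

By Lemma A.1(b), $\psi$ is uniformly continuous when its first two arguments are bounded. Therefore

$$
X_{n'}=F(X_n,s,\eta Z_{n'})+o(1). \tag{D.2}
$$

**One cluster.** Let $\tau_k$ be the last time in cluster $k$, with $\tau_0=0$. By condition 2, $\tau_{\kappa(t)}\le N-L$. We claim that, for small $\eta$,

$$
X_{\tau_k}\in C'\cap I_{S_k}\qquad\text{for }0\le k\le\kappa(t). \tag{D.3}
$$

This holds for $k=0$. Assume it holds for $k-1$, and write $i=S_{k-1}$. Let $n_1<\dots<n_h=\tau_k$ be the times in cluster $k$. Let $z_1,\dots,z_h$ be the positions (3.1) produced by $c_k$ from $m_i$. Regularity gives $h\le J_i$ and $z_h\in C$. By Lemma A.1(c), $z_l\in G_i\subset C$ for $l<h$.

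The map $F$ is uniformly continuous on the compact space $C'\times[0,\infty]\times\overline{\mathbb R}{}^d$. The scaled gap $\eta(n_1-\tau_{k-1})$ exceeds $\eta L\to\infty$; for $k=1$ this uses condition 2. So (D.2) yields

$$
X_{n_1}=F(X_{\tau_{k-1}},\infty,\eta Z_{n_1})+o(1)=z_1+o(1),
$$

because $y_\infty(X_{\tau_{k-1}})=m_i$. In particular, $X_{n_1}\in C'$ for small $\eta$. Applying (D.2) and uniform continuity at most $J^*-1$ more times, we obtain successively

$$
X_{n_l}=z_l+o(1)\quad\text{and}\quad X_{n_l}\in C',\qquad l=1,\dots,h.
$$

Finally, $z_h\in I_{S_k}$. This follows from (C.1) if $h=J_i$. If $h<J_i$, it follows from $z_h\in G_i$ and $S_k=i$. Thus $X_{\tau_k}$ is within $\rho$ of $C\cap I_{S_k}$, which proves (D.3).

Only the membership (D.3) is passed from one cluster to the next. So errors do not accumulate, and how small $\eta$ must be does not depend on $k$.

**Conclusion.** The interval $(\tau_{\kappa(t)},N]$ is quiet and has length at least $L$. By (D.3), condition 3 and Lemma A.1(a),

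$$
X_N=m_{S_{\kappa(t)}}+o(1)=\hat X_t+o(1).
$$

We have also shown that $X_n\in C'$ at time $0$ and at every big time up to $N$. Condition 3 therefore gives, for small $\eta$,

$$
\max_{n\le N}\|X_n\|\le1+\max\big\{\|y_s(x)\|:s\in[0,\infty],\ x\in C'\big\}.
$$

The right side is finite and does not depend on $\eta$. Both conclusions hold on $E_\eta$, and $\liminf\mathbf P(E_\eta)\ge1-\Delta$ with $\Delta$ arbitrary. This proves the proposition. ∎
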